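# Time-Optimal Parking of the Kinematic Bicycle in Free Space: At Most Two Reversals From Rest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parking controllers for the kinematic bicycle command acceleration and steering angle, whereas the Reeds–Shepp theory of optimal maneuvers lets the car reverse instantaneously. With bounded acceleration, the car must stop at every reversal, and shorter paths need not be faster. We prove that, in the obstacle-free plane, every minimum-time maneuver from rest to rest has at most two reversals. This holds for all limits on steering angle, acceleration, and speed that are the same in both gears, with no limit on steering rate. The bound is attained. Some optimal maneuver consists of at most five arcs and segments, arranged in one of four patterns up to symmetry, which reduces the optimal control problem to minimization over two scalars. From a moving state, optimal parking takes at most three reversals.

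## I. Introduction

This note determines the structure of the fastest parking maneuvers of the kinematic bicycle with acceleration and steering-angle inputs, a standard model in automated driving [2]. We assume that there are no obstacles, that the limits are the same in both gears, and that the steering rate is unrestricted.

Todorovski, Kim, Astolfi, and Krstić [1] recently parked this model by smooth feedback in polar and range-normalized coordinates. Their goal was human-like parking, and they proposed optimality-based design as a next step. Their law, like its tractor-trailer extension [3], favors forward motion and does not enforce prescribed input limits. This leaves open what the best maneuver within such limits looks like, and how often it reverses.

Without inertia the answer is classical. Dubins [4] found the shortest forward paths. Reeds and Shepp [5] showed that two reversals and five pieces suffice when both gears are available. Proofs by the maximum principle appear in [6], [7], and the synthesis in [8]. For cars with an acceleration input, [9], [10] derive the primitives from which optimal trajectories are built. Fixed switching costs are studied in [11], and differential drives with bounded wheel accelerations in [12]. We know of no earlier bound on the number of reversals for a car with bounded acceleration.

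Inertia makes the time between two stops a concave function of the distance driven. The cost is then no longer additive along the path, and four-leg paths must be compared with distant competitors as well as nearby ones. Concavity alone is insufficient, since some concave costs require three reversals (Remark 2).

We use the adjoint geometry of [6], [7], elementary path symmetries of the kind used in [5], [6], and variations of switching points in the spirit of [13]. The new step is to obtain, from global path replacements, bounds on the concavity of the travel time that make the second variation negative. The resulting theorem gives at most two reversals from rest, uniformly in the limits, and a finite sufficient family of paths.

## II. Timed and Geometric Bicycle Models

As in [1], the vehicle obeys

$$\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\frac vL\tan\phi,\qquad \dot v=a, \tag{1}$$

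with wheelbase $L$ and measurable inputs $\phi,a$. We impose positive limits

$$|\phi|\le\bar\phi<\pi/2,\qquad |a|\le\bar a<\infty,\qquad |v|\le\bar v\le\infty. \tag{2}$$

Parking means reaching $x=y=v=0$ and $\theta=0 \pmod{2\pi}$. We measure length in units of $R=L/\tan\bar\phi$ and time in units of $\sqrt{R/\bar a}$. The only remaining parameter is $V=\bar v/\sqrt{\bar aR}\in(0,\infty]$.

A *path* is a solution, parametrized by arc length, of

$$x'=\sigma\cos\theta,\qquad y'=\sigma\sin\theta,\qquad \theta'=\omega\in[-1,1], \tag{3}$$

whose gear $\sigma=\pm1$ changes finitely often. Table I collects the terminology.

| Term | Meaning |
|---|---|
| Cusp | Change of gear |
| Leg | Maximal portion driven in one gear |
| Inner leg, end leg | Leg with a cusp at both ends; first or last leg |
| Arc $C$, segment $S$ | Portion with $\omega\equiv1$ or $\omega\equiv-1$; portion with $\omega\equiv0$ |
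| Arc leg | Leg consisting of one arc |
| Turning path | Path with $\omega\equiv1$ or $\omega\equiv-1$ throughout |

*Table I. Terminology for paths.*

The fastest way to drive a leg of length $\ell$ from rest to rest is to accelerate fully, cruise if the speed limit is reached, and brake fully. This takes the time

$$T(\ell)=\tau+\frac{\ell}{\tau},\qquad \tau=\min\{\sqrt\ell,V\},\qquad T(0)=0. \tag{4}$$

The function $T$ is increasing, concave, and strictly subadditive. We call $w=T'(\ell)=1/\tau$ the *weight* of the leg, and compare legs as heavier or lighter accordingly. Concavity gives

$$T(\tilde\ell)\le T(\ell)+w(\tilde\ell-\ell)\qquad\text{for all }\tilde\ell\ge0. \tag{5}$$

A leg is *short* if $\ell<V^2$, in which case $T(\ell)=2\tau=2w\ell$. A leg that is heavier than another leg is short.

The cost of a path is $J=\sum_iT(\ell_i)$. A path is *minimal* if no path with the same end poses and at most as many legs is cheaper. Consecutive legs of a minimal path form a minimal path. Minimality is preserved by rigid motions, reflections, exchanging the gears, and reading the path backwards.

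Each leg of a minimal path is a shortest path in its gear. By Dubins' theorem [4], [6], [7], it contains no full circle and has the form $CSC$ or $CCC$, possibly with pieces absent. If all three arcs of $CCC$ are present, the middle one is longer than $\pi$.

## III. Excluding a Fourth Leg Through Replacements and Second Variations

We show that no minimal path has four legs. We first collect the global replacements, then treat turning paths, and finally treat all other paths.

### A. Three replacements

To *flip* an arc of length $\ell$ is to drive the rest of its circle, of length $2\pi-\ell$, in the opposite gear.

**Lemma 1.** Let leg $i$ be an arc leg of a minimal path with at least two legs.

1. Its length satisfies $\ell_i<\pi$.
2. If an adjacent leg $j$ is lighter, then $\ell_i(1-w_j/w_i)\le\pi/4$.
3. If leg $i$ is inner and $w_{i-1}+w_{i+1}<2w_i$, then $\ell_i<\pi/2$.

*Proof.* Flipping leg $i$ merges it with its neighbors, so strict subadditivity gives 1). In case 2), the flip and (5) give $w_j(2\pi-\ell_i)\ge2w_i\ell_i$. Hence $\ell_i\le\pi w_j/w_i$, which implies the claim.

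In case 3), let $\tau_-\ge\tau_+$ be the peak speeds of the neighbors. Leg $i$ is short, and $\tau_-\tau_+>\tau_i^2$ by the inequality between geometric and harmonic means. Apply (5) to the merged leg with weight $1/\tau_-$. This gives $(2\pi-\ell_i)/\tau_-\ge2\tau_i+\tau_+$, and thus $2\pi>4\ell_i$. ∎

Suppose that a portion of length $\Lambda$ changes the heading by $\pi$ modulo $2\pi$. Its *twin* has heading $\theta(\Lambda-u)+\pi$ and gear $-\sigma(\Lambda-u)$ at arc length $u$. The twin joins the same poses. Its pieces occur in reverse order, with opposite $\sigma$ and $\omega$.

If two arcs with opposite $\omega$ meet at a cusp, the car *retraces* its track. Such a path is not minimal.

**Lemma 2.** Consider three consecutive arcs with the same $\omega$, gears $(\sigma,-\sigma,\sigma)$, and lengths $a,b,c>0$, where $\Delta=a+b+c\le\pi$. They can be replaced by arcs with the same $\omega$, gears $(-\sigma,\sigma,-\sigma)$, and lengths $f,F,g\ge0$ summing to $\Delta$. With $h=f+g$,

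$$a-c\le F\le a+c,\qquad 2\sin^2\frac h4\le\sin\frac b2\,\sin\Big(c+\frac b2\Big),\qquad h^2\le4bc+2b^2. \tag{6}$$

*Proof.* Let the heading run over $[0,\Delta]$, and put $U=[0,a]\cup[a+b,\Delta]$. The integral $\int_Ue^{i\theta}d\theta$ has modulus at most $2\sin((a+c)/2)$. It therefore equals $2\sin(F/2)e^{i\psi}$ with $0<F\le a+c$ and $\psi\in(0,\Delta)$.

The interval $I=[\psi-F/2,\psi+F/2]$ has the same integral. If its left endpoint were negative, $\sin(\psi+F/2-\theta)$ would have a strictly larger integral over $I$ than over $U$. The right endpoint is treated symmetrically, so $I\subset[0,\Delta]$. Driving in gear $\sigma$ exactly on $I$ gives the replacement.

Projection onto $e^{ia/2}$ yields $2\sin(F/2)\ge2\sin(a/2)-c\cos(a/2)$. Concavity of the sine then gives $F\ge a-c$.

Integrating $\sin(\Delta-\theta)$ over the complements of $I$ and $U$ in $[0,\Delta]$ gives

$$4\sin^2\frac h4\le(1-\cos f)+(1-\cos g)\le\cos c-\cos(b+c),$$

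which is the second bound. The product formula for the sine shows that $\log\sin u$ is concave in $\log u$ on $(0,\pi)$. With $u_1=b/2$ and $u_2=c+b/2$, we obtain

$$\sin\frac h4\le\frac1{\sqrt2}\sin\sqrt{u_1u_2}\le\sin\sqrt{u_1u_2/2},$$

which is the third bound. ∎

### B. Turning paths

**Lemma 3.** No turning path with four legs is minimal.

*Proof.* Suppose otherwise. In this proof, write the lengths as $\ell_1,a,b,c$. Reading the path backwards if necessary, assume $b\le a$, so that $w_3\ge w_2$.

*Step 1: Bounds on the turning.* Suppose $a+b\ge\pi$, and replace the half-turn that begins at the first cusp by its twin. The inner lengths become $\pi-a\le b$ and $2a+b-\pi\ge a$. By concavity the cost does not increase, but the new path retraces. Thus $a+b<\pi$.

Moreover,

$$w_4\le w_1\ \Rightarrow\ \ell_1+a+b\le\pi,\qquad w_1\le w_4\ \Rightarrow\ a+b+c\le\pi. \tag{7}$$

Indeed, if $u=\pi-a-b<\ell_1$, take the twin of the half-turn that ends at the third cusp. The lengths become $\ell_1-u,\ b,\ a,\ c+u$. This path retraces, and its cost is at most $J+(w_4-w_1)u$. The second implication is symmetric.

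*Step 2: The case $w_4\le w_2$.* First let $w_4\le w_1$, and apply Lemma 2 to the first three legs. The new lengths are $f,F,g+c$. Here $e=\ell_1+b-F$ lies in $[0,2b]$, and $f+g=a+e$. By (5), the cost changes by at most

$$w_2e+T(F)-T(\ell_1)-T(b).$$

If $e<b$, this is negative, because $T(F)<T(\ell_1)+T(b-e)$ and $T(b-e)\le T(b)-w_3e$. If $e\ge b$, it is at most $(w_2-w_1)(e-b)-\tau_3$. This is also negative, since $w_2>w_1$ implies $\tau_3=w_3b$.

Now let $w_1<w_4$, and apply Lemma 2 to the last three legs. The new lengths are $\ell_1+f,F,g$, and (6) gives $g\le a+2b$. Leg 3 is short, so the cost changes by at most

$$w_1f+w_4(F-c)+w_2(g-a)-2w_3b=(w_1-w_4)f+(w_2-w_4)(g-a)+(w_4-2w_3)b<0.$$

*Step 3: A necessary inequality when $w_4>w_2$.* Move the three cusp headings at the rates $\sin b$, $\sin(a+b)$, and $\sin a$. The end poses stay fixed because $e^{-ia}\sin b+e^{ib}\sin a=\sin(a+b)$. With primes denoting derivatives along this deformation,

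$$\ell_1'=\sin b,\quad a'=\sin(a+b)-\sin b,\quad b'=\sin a-\sin(a+b),\quad c'=-\sin a.$$

The total length is constant and leg 4 is short. Minimality therefore requires

$$\sum_i(w_i-w_2)\ell_i'=0,\qquad \sum_i(w_i-w_2)\ell_i''\ge\tfrac12w_4^3\sin^2a.$$

Subtracting $b'\cot b$ times the first relation from the second gives $(w_3-w_2)\kappa+(w_4-w_2)\mu\ge w_4^3/2$, where

$$\mu=\frac{b'\sin a\cot b-a'\cos a}{\sin^2a}=-2\cot a\cos b+\frac{\sin b\cos a}{1+\cos a}+\cos b\tan\frac b2, \tag{8}$$

$$\kappa=\sin b\Big(1-\frac{\sin b}{\sin a}\Big)-\mu(1-\cos b). \tag{9}$$

Put $A=\tau_2^2\le a$, $r=\tau_3/\tau_2\le1$, and $t=\tau_4/\tau_2<1$. Then $c=At^2$ and $b\ge Ar^2$, with equality if $r<1$. The necessary inequality becomes

$$E:=At^3\,\frac{1-r}{r}\,\kappa+At^2(1-t)\mu\ \ge\ \frac12. \tag{10}$$

The remaining steps contradict (10).

*Step 4: The range $a\le\pi/2$.* We have $\mu\ge-2\cot a\cos b$ and $2\cos b(1-\cos b)\le\sin^2b$. Hence

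$$\kappa\le\sin b\,\big(1-\sin b\tan(a/2)\big)\le\frac{b}{1+Ab/2}.$$

The first term of $E$ is therefore at most

$$t^3\max_r\frac{A^2r(1-r)}{1+A^2r^2/2}=t^3\Big(\sqrt{1+A^2/2}-1\Big)<\frac{t^3}2.$$

Since $\cos b\ge\cos a$, equation (8) gives $\mu\le\cos a-2\cos^2a+\frac12\le\frac58$. Thus $A\mu<1$, and $E<t^3/2+t^2(1-t)\le1/2$.

*Step 5: The range $a>\pi/2$ and $r\ge0.52$.* Put $\eta=\pi-a\in(b,\pi/2)$. We have $b'>0$ and $\cot b>\cot\eta$, so (8) gives $\mu\sin^2a\ge(a'+b')\cos\eta\ge0$. Consequently, for every $r$,

$$\kappa\le\min\Big\{\frac{\sin a}4,\ b\Big(1-\frac b\eta\Big)\Big\},\qquad \mu\le2\cot\eta+\frac b2. \tag{11}$$

With $X=\tan(a/2)>1$, we also have

$$\mu=(1-X^{-2})\Big(X\cos b-\tfrac12X^2\sin b\Big)+\cos b\tan\frac b2\le\frac{\cos b\,(2-\cos b)}{2\sin b}.$$

Using $b\le2\tan(b/2)$, we obtain

$$b\mu\le\frac{\cos b\,(2-\cos b)}{1+\cos b}\le4-2\sqrt3.$$

For $r\ge0.52$, this yields $A\mu\le2$. Since $a\sin a<1.82$ on $[0,\pi]$,

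$$E\le0.43t^3+2t^2(1-t)<0.49.$$

*Step 6: The range $a>\pi/2$ and $r<0.52$.* Put $\zeta=At$. By (11),

$$E\le t\zeta^2r(1-r)\Big(1-\frac b\eta\Big)+0.202(1-t)\zeta^2+2t(1-t)\zeta\cot\eta. \tag{12}$$

We use $b/\eta\ge r^2\zeta/\eta$ and $r(1-r)(1-r^2)<0.202$. The last function has its maximum at $r=(\sqrt{17}-1)/8$.

Suppose that $\zeta\le\eta$. The function $z^2(1-zr^2)$ increases on $[0,1]$, so the first two terms of (12) sum to at most $0.202\eta^2$. Also, $\eta\cot\eta$ is concave in $\eta^2$ with slope $-1/3$ at zero, which gives $\eta\cot\eta\le1-\eta^2/3$. To bound $E$ on the whole range, we retain the factor $r^2/2<0.136$ from which the second term of (12) arose. This gives

$$E\le\eta^2(0.136+0.066t)+2t(1-t)\,\eta\cot\eta. \tag{13}$$

For $t\le0.6$, replace $\eta\cot\eta$ by $1-\eta^2/3-\eta^4/45$, an upper bound by the cotangent series. With $\varepsilon=t-\frac12$, the right side of (13) is at most

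$$\frac12-2\varepsilon^2+\eta^2\Big(\frac7{3000}+0.066\varepsilon+\frac23\varepsilon^2\Big)-\frac{1-4\varepsilon^2}{90}\eta^4 .$$

This can exceed $1/2$ slightly near $t=1/2$, so $\zeta\le\eta$ alone is insufficient. The following replacement supplies the margin needed.

Let $\tilde c=\min\{c,\eta-b\}$ and $\Delta=a+b+\tilde c\le\pi$. Apply Lemma 2 to the arcs $a,b,\tilde c$, and flip the resulting middle arc. We obtain one leg of length $\Delta+2(\pi-\Delta)+2h$. If $\tilde c<c$, then $\Delta=\pi$, so we can take the twin of this leg and append the rest of leg 4. In both cases, legs 2–4 become a single leg. Minimality and (5) give

$$\pi-\Delta+h\ge AG,\qquad G=r-\frac{r^2}2+t-\frac{t^2}2. \tag{14}$$

We claim that (14) implies

$$\eta\ge1.05\,\zeta\ \text{ if }t\le\tfrac34,\qquad \eta\ge\zeta\ \text{ if }\tilde c=c. \tag{15}$$

If $\tilde c=c$, then (6) gives $h\le c/2+9b/4$. Hence $\eta/A\ge t+r-7r^2/4\ge t$. For $t\le3/4$ and $0.04\le r\le0.52$, we have $r-7r^2/4\ge0.0372$. This proves the first claim when $0.041\le r\le0.52$, since then $r-7r^2/4>0.0375\ge0.05t$. For $r<0.041$, we do not need the first claim: (12), with its original factor $r^2/2$, and $\zeta\le\eta$ give

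$$E\le0.041\eta^2+\tfrac12(1-\eta^2/3)<\tfrac12.$$

We therefore discard this subcase, and (15) is understood for the cases that remain.

If $\tilde c<c$, then $A^2G^2\le h^2\le4b\eta-2b^2$. For $t\le3/4$, we have $G/r\ge1-r/2+5t/(8r)$, and therefore

$$\frac\eta A\ge\frac{G^2}{4r^2}+\frac{r^2}2\ge t\Big(\frac5{8r}-\frac5{16}+\frac{2r^2}3\Big)>1.05\,t.$$

The bracket decreases on $(0,0.52]$ and exceeds $1.06$ at $0.52$. This proves (15). Three cases remain.

If $t\le3/4$, then $z=\zeta/\eta\le1/1.05$. By (13), with the factor $z$ retained in its last term,

$$E\le0.186\eta^2+0.477\big(1-\eta^2/3-\eta^4/45\big)<0.495.$$

If $t>3/4$ and $\zeta\le\eta$, put $u=1-t<1/4$. Concavity in $\eta^2$, applied at $\eta=\pi/2$, gives $\eta\cot\eta\le(\pi^2/4-\eta^2)/2$. Substituting this in (13) gives a bound affine in $\eta^2\in[0,\pi^2/4]$. Its endpoint values are at most $\pi^2u(1-u)/4<0.47$ and $0.202\pi^2/4<0.499$.

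Finally, let $t>3/4$ and $\zeta>\eta$. Then $\tilde c<c$ by (15). The second bound in (6) gives

$$\sin^2\frac h4\le\frac{b\sin\eta}4\le\frac{r^2a\sin a}4<\frac18,$$

and thus $h^2\le4.2\,b\sin\eta$. Since $G/r>1.641$, inequality (14) yields $A\le1.56\sin\eta$. Now $b/\eta\ge r^2$, so (12) gives

$$E\le t^2\big[0.492\sin^2\eta+3.12(1-t)\cos\eta\big]\le t^2\big[0.492+5(1-t)^2\big]\le0.492.$$

The last step uses $5t^2(1-t)\le20/27<0.492(1+t)$. Every case contradicts (10). ∎

### C. Extremal geometry and the second variation

By (5), a minimal path minimizes $\sum_iw_i\ell_i$, with its own weights frozen, among paths with the same sequence of gears. Parametrize each leg on a unit interval and treat the speed as an additional positive control. The maximum principle gives $p_0\ge0$, a constant $p\in\mathbb R^2$, and a continuous $\lambda$, not all zero, such that on leg $i$

$$\lambda'=\sigma(p_x\sin\theta-p_y\cos\theta),\qquad \lambda\omega=|\lambda|,\qquad |\lambda|+\sigma(p_x\cos\theta+p_y\sin\theta)=p_0w_i.$$

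If $p=0$, the path is turning. Otherwise, we scale the multipliers and choose coordinates so that $p=(1,0)$ and $\lambda=y$. With $W_i=p_0w_i$,

$$|y|+\sigma\cos\theta=W_i,\qquad \omega=\operatorname{sgn}y\quad\text{where }y\ne0. \tag{16}$$

Within a leg, an arc between zeros of $y$ has length $2\pi-2\arccos W_i$. A segment requires $W_i=1$ and moves the car in the positive $x$-direction.

For the rest of this section, the path is minimal, is not turning, and has an inner leg or a full $CCC$ leg. An inner leg cannot consist only of half circles, since flipping them would merge it with its neighbors. The middle arc of $CCC$ is not a half circle either. Hence:

> $(*)$ The path contains a segment between two arcs, or an arc of length different from $\pi$ whose ends are cusps or inflections.

If $p_0=0$, then (16) gives $y=0$ at every cusp and contradicts $(*)$. Thus $p_0>0$.

On arcs, define the phase $\chi$ by $e^{i\chi}=\sigma e^{i\omega\theta}$. Then $\chi'=1$ and $|y|'=\sin\chi$. If leg $i$ has phase $\chi$ at its cusp with leg $j$, then

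$$2|y|=W_i+W_j>0,\qquad W_j=W_i-2\cos\chi. \tag{17}$$

Across a cusp, $\omega$ is therefore unchanged and $\chi$ jumps by $\pi$.

A *crossing* is an inflection or a maximal segment. The *slope* $s$ of a cusp or inflection is the value of $|y|'$ just before it, and a segment has slope zero. A crossing in leg $i$ has slope $-\nu_i$, where

$$\nu_i=\sqrt{1-W_i^2}\in[0,1).$$

A cusp is *outward* if $s>0$ and *inward* otherwise. A cusp or crossing with $s=0$ is *flat*.

Vary the heading at each cusp and inflection, and the length of each segment, at rates $\xi_j$. Integration of (3) shows that a cusp or inflection contributes $-2i\sigma\omega e^{i\theta_j}$ to the final position, with $\sigma\omega$ evaluated before it. Therefore

$$\delta y=2\sum_js_j\xi_j,$$

and every flat variable has a nonzero coefficient in $\delta x$. By (16), the Lagrangian $\sum_iW_i\ell_i-x$ is stationary. Its Hessian in these variables is $2\operatorname{diag}(s_j)$.

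By $(*)$, the position constraint has rank two, once the heading of a segment between two arcs is also allowed to vary. The second-order necessary condition is thus

$$Q:=\sum_js_j\xi_j^2-\sum_ik_i(\delta\ell_i)^2\ge0\qquad\text{whenever }\delta x=\delta y=0. \tag{18}$$

Here $k_i=W_i/(4\ell_i)$ for short legs, and $k_i=0$ otherwise. If an arc leg $i$ meets a lighter leg at a cusp of slope $s$, then Lemma 1 and (17) give

$$k_i\ge\frac2\pi\sqrt{1-s^2}. \tag{19}$$

We assign a *mass* $m$ to each outward cusp. Set $m=1$ if it bounds an end arc leg that is at least as heavy as its neighbor, and set $m=s$ otherwise. In the first case, $s-k_i\le s^2$ by (19), or because $s=1$ when the weights agree. Thus an outward cusp, together with that end leg when applicable, contributes at most $(s\xi)^2/m$ to $Q$.

**Lemma 4.** The masses have the following properties.

1. Suppose that leg $i$ contains a crossing. If an outward cusp joins it to a leg that is no heavier, or to an end arc leg, then $m>(1+\nu_i)/2>\nu_i$.
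2. Suppose that an arc leg joins an inward cusp of slope $s$ to an outward cusp. The neighbor beyond the outward cusp is heavier than the other neighbor. If it is lighter than the arc leg, or is an end arc leg, then the outward cusp has $m\ge|s|$.

*Proof.* In 1), if the neighbor is no heavier, then (17) gives $m^2>1-W_i^2/4\ge(1+\nu_i)^2/4$. Otherwise $m=1$.

In 2), orient the leg from the inward cusp to the outward cusp. Its length is below $\pi$, so its end phases satisfy $0\le\chi_0<\chi_1<\pi$. Equation (17) gives the comparison of weights. If the following leg is lighter than the arc leg, then $\chi_1<\pi/2$, so $m\ge\sin\chi_1>\sin\chi_0=|s|$. In the remaining case $m=1$. ∎

A *dip* is an arc leg between two outward cusps. A *source* is a crossing, an inward cusp, or a dip. Let $M$ be the total mass of the outward cusps that do not bound dips.

**Lemma 5.** A collection of sources containing at most one flat has at most two members. If it has two, let $\Sigma$ be the sum of $|s_j|$ over its members other than dips. Then $\Sigma>0$ and $M\le\Sigma$.

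*Proof.* On a dip, the phase runs from $-\alpha$ to $\beta$, where $\alpha,\beta>0$ and $\alpha+\beta<\pi$. Since $\cos\alpha+\cos\beta>0$, equation (17) and Lemma 1 give $\alpha+\beta<\pi/2$. Both neighbors are therefore lighter, and two dips cannot be adjacent.

Vary the cusps of a dip at the rates $-1/\sin\alpha$ and $1/\sin\beta$. Then $\delta y=0$. With $N=1/\sin\alpha+1/\sin\beta$, the dip and its cusps contribute $N-k_iN^2$ to $Q$. This is negative, because (19) gives

$$k_iN\ge\frac2\pi(\cot\alpha+\cot\beta)>1.$$

Thus each source supplies one variable, and their supports are disjoint. On their span, $Q<0$ except possibly when only the flat variable is nonzero. Such a variation has $\delta x\ne0$. With three sources, the two constraints in (18) have a nonzero solution, which is a contradiction.

With two sources and $\Sigma=0$, the constraint $\delta y=0$ is automatic, and the same argument applies. Finally, suppose $M>\Sigma>0$. Put $Y=\sum s_j\xi_j$, summed over the sources other than dips. Vary each cusp counted in $M$ so that $s\xi=-mY/M$. Then $\delta y=0$, and these cusps contribute at most

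$$\frac{Y^2}M\le\frac\Sigma M\sum|s_j|\xi_j^2.$$

Again $Q<0$ except possibly along the flat variable. Imposing $\delta x=0$ contradicts (18). ∎

### D. Paths with crossings

**Lemma 6.** A minimal non-turning path with three or four legs has at most one flat.

*Proof.* Any two flats admit a variation with $\delta x=\delta y=0$ and both variables nonzero. By (18), this variation changes the length of no short leg.

At a flat cusp the weights differ by 2. The heavier leg is then a short arc leg, and its other end is not flat because its length is below $\pi$. Its length would change. Thus, if there are two flats, all flats are crossings. They lie in different legs, since no leg contains a full circle. These legs have weight $W=1$ and are not short. Consequently, every $W_i\ge1$, and every crossing is flat.

Choose two consecutive flats. By Lemma 5, there is no dip and at most one inward cusp. If one arc leg lies between their legs, Lemma 4 says that its neighbors have different weights, although both equal 1. If two arc legs lie between them, the cusps are outward, inward, outward. Lemma 4 then gives $1=W_4>W_2\ge1$.

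The two legs are therefore adjacent, and one of them is inner. Transfer the segment of that inner leg, if present, to the other flat. This preserves the end poses and does not increase the cost. By (17), each of the two remaining arcs of the inner leg has length at least $\pi/2$. Lemma 1 implies that they meet at an inflection.

Shorten both arcs there by $\varepsilon$. The final $x$ decreases by $2\sin\varepsilon$, and the final $y$ changes by $O(\varepsilon^2)$. The cusp between the two legs has $\cos\theta=0$. Moving it by $O(\varepsilon^2)$ restores $y$ and changes $x$ by only $O(\varepsilon^4)$. Restore $x$ by adding straight length at the other flat.

The combined length of these two equally weighted legs has decreased by $2(\varepsilon-\sin\varepsilon)+O(\varepsilon^4)>0$. By (5), this contradicts minimality. ∎

**Lemma 7.** No non-turning path with four legs is minimal. A minimal non-turning path with three legs has exactly one crossing.

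*Proof.* There is at least one crossing. By Lemmas 5 and 6, there are at most two sources, and it suffices to exhibit two with $M>\Sigma$. Write $m_j$ for the mass of cusp $j$.

Consider four legs. If all cusps are outward, each inner leg is a dip or contains a crossing. These are the two sources, so the end legs are arcs. Lemma 4, applied at the outer cusp of each leg with a crossing, gives $M>\Sigma$.

Otherwise, the sources are an inward cusp of slope $s$ and a crossing in some leg $i$. All other legs are arcs, and none is a dip. Up to reading the path backwards, Lemma 4 applies in the following three cases.

- *Cusp 1 is inward.* Then $i=3$ and $m_3>(1+\nu_3)/2$. If $W_2\le W_3$, then also $m_2>(1+\nu_3)/2$. Otherwise $m_2\ge|s|$.
- *Cusp 2 is inward and $i=2$.* Then $m_1>\nu_2$ and $m_3\ge|s|$.
- *Cusp 2 is inward and $i=1$.* If $W_2\le W_1$, then $m_1>\nu_1$ and $m_3\ge|s|$. Otherwise $m_1\ge|s|$ and $W_4>W_2>W_1>W_3$, so $m_3=1$.

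In each case $M>|s|+\nu_i=\Sigma$.

Now consider three legs with two crossings. Both cusps are outward and there is no dip, so leg 2 contains a crossing. If it contains both, then $m_1+m_2>2\nu_2$. Otherwise, we may assume that the other lies in leg 1. Then

$$m_1+m_2>\frac{1+\min\{\nu_1,\nu_2\}}2+\frac{1+\nu_2}2\ge\nu_1+\nu_2.$$

Both cases contradict Lemma 5. ∎

## IV. Time-Optimal Parking From Rest, From Motion, and in Closed Loop

### A. Two reversals and five pieces from rest

**Theorem 1.** Consider (1), (2) in the obstacle-free plane, with $v(0)=0$. A minimum-time parking maneuver exists from every pose. Every such maneuver has at most two intermediate stops, and hence at most two reversals. At least one follows a path of the form

$$CSC\,|\,CC,\qquad CCC\,|\,C,\qquad C\,|\,CSC\,|\,C,\qquad CSC\,|\,C\,|\,C, \tag{20}$$

or one of these read backwards. Bars denote cusps, either initial gear is allowed, and pieces may be absent.

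*Proof.* Let $J_n$ be the least cost over paths with at most $n$ legs. Bounded cost implies bounded length. By the Arzelà–Ascoli theorem, $J_n$ is attained and is lower semicontinuous in the end poses. Lemmas 3 and 7 give $J_n=J_3$ for all $n\ge3$.

Take any rest-to-rest trajectory of duration $D$. The set $\{v\ne0\}$ has at most countably many components, and the distances driven on them satisfy $\sum_iT(\ell_i)\le D$. Retain finitely many components and concatenate them in order. As the omitted length tends to zero, the end pose converges to the original one. Lower semicontinuity gives $J_3\le D$. Since the speed profiles in (4) realize $J_3$, this is the minimum time.

Three intermediate stops would divide an optimal maneuver into four optimal rest-to-rest maneuvers of positive duration. Replace each by an optimal path with finitely many legs. No legs can merge, by strict subadditivity. We would obtain a minimal path with at least four legs, which is impossible.

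It remains to prove (20). One leg is covered by Dubins' theorem. Three legs form $C|C|C$ or are covered by Lemma 7. Consider two legs.

If one is a full $CCC$, its two inflections are sources and neither is flat. Lemma 5 forces the other leg to be an arc. Otherwise both legs have the form $CSC$. If both segments are present, (16) shows that they move the car in the same direction and that the weights agree. Transferring one segment to the other does not increase the cost and gives $CSC|CC$. ∎

**Remark 1.** Each word in (20) consists of a Dubins path and at most two further arcs. Dubins paths are known in closed form. The minimum time is therefore the least of finitely many explicit functions of two arc lengths, minimized over $[0,2\pi]^2$. We do not claim that every word in (20) is needed.

**Remark 2.** The bound fails for general concave costs. Replace $T$ by $\ell-\varepsilon\max\{\ell-2,0\}$, and take the turning path with legs $0.1,\,0.5,\,2.2,\,0.25$. Every path with the same end poses has length at least $3.05$. If paths with at most three legs were at least as cheap along a sequence $\varepsilon\to0$, a limit of them would be a turning path with a leg of length at least $2.2$. There are only two turning paths of length $3.05$ with at most three legs and these end poses. Their longest legs are approximately $2.19$ and $2.10$.

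### B. Necessity of two reversals

**Proposition 1.** Fix the limits (2). For all sufficiently small $\varepsilon>0$, every minimum-time maneuver from $(x,y,\theta,v)=(0,0,-\varepsilon,0)$ has exactly two reversals.

*Proof.* The turning path with lengths $f,F,f$, where $2\sin(F/2)=\sin(\varepsilon/2)$ and $2f+F=\varepsilon$, parks the car. Its cost is $(2+\sqrt2+o(1))\sqrt\varepsilon$. An optimal path therefore has length and headings of order $\varepsilon$. One leg cannot return to $x=0$.

For two legs, the $x$-equation gives $\ell_1=\ell_2+O(\varepsilon^3)$. The $y$-equation says that the integrals of $\theta$ over the two legs agree up to $O(\varepsilon^4)$. Since $|\theta'|\le1$,

$$-\varepsilon\ell_1+\ell_1^2/2\ge-\ell_2^2/2-O(\varepsilon^4).$$

Together with $\ell_1+\ell_2\ge\varepsilon$, this gives $\ell_1,\ell_2\ge(1-o(1))\varepsilon$. The cost is then at least $(4-o(1))\sqrt\varepsilon$, which is too large. ∎

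### C. Moving initial states and feedback

**Corollary 1.** Consider (1), (2) in the obstacle-free plane. From every state with $|v|\le\bar v$, a minimum-time parking maneuver exists, and every such maneuver has at most three reversals. Moreover, some static feedback obeying (2) admits a semiflow of time-optimal Carathéodory solutions. The target is Lyapunov stable for this semiflow in Cartesian coordinates.

*Proof.* The velocity sets are compact and convex, so Filippov's theorem gives existence. Theorem 1 applies after the first stop.

Extend optimal trajectories by rest at the target. Those from a given state form a nonempty compact set, and the whole family is closed under time shifts and splicing. Such a family admits a semiflow selection [14]. Define the feedback from the upper right derivatives of $v$ and $\theta$ along the selected trajectory, taking $\phi=0$ when $v=0$. The selected trajectories satisfy the closed-loop equation almost everywhere.

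Braking and then following a Reeds–Shepp path shows that the minimum time $D$ tends to zero at the target. Along an optimal trajectory, $|v|\le D$ and the distance driven is at most $D^2$. This proves stability. ∎

**Remark 3.** No continuity, robustness, or uniqueness of closed-loop solutions is claimed. In fact, a time-optimal law cannot be smooth on $\{x^2+y^2>0\}$ while keeping this set invariant, as in [1]. The rest states in this set are connected, and a smooth parking law cannot have $a=0$ at any of them. Hence $a$ has one sign there, and a car starting from rest never reverses. Correcting a purely lateral offset would then require a path of length at least $\pi/2$, however small the offset.

## V. Parallel Parking: Shorter Is Not Faster

Consider the benchmark of [1], a lateral offset $d$ with the car aligned and at rest. Two opposite S-curves form a path $CC|CC$ whose four arcs have length $\ell$, where $d=4(1-\cos\ell)$. As $d\to0$, its duration is

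$$2T(2\ell)=(4+o(1))(2d)^{1/4}. \tag{21}$$

This is also the asymptotic minimum time. An optimal path has length $\Lambda=O(\sqrt d)$, so $d=|\oint\theta\,dx|+O(d^2)$. The functions $u_\pm=(x\pm\theta)/2$ satisfy $|u_+'|+|u_-'|\le1$, which gives

$$\Big|\oint\theta\,dx\Big|=2\Big|\oint u_+\,du_-\Big|\le\tfrac12\operatorname{Var}(u_+)\operatorname{Var}(u_-)\le\frac{\Lambda^2}8.$$

The forward and reverse distances are both $(1+o(1))\Lambda/2$. Subadditivity of $T$ now gives the lower bound in (21).

The symmetric Reeds–Shepp path $C|CC|C$ has legs asymptotic to $\ell,2\ell,\ell$. It is slower by the limiting factor $(1+\sqrt2)/2\approx1.21$. For example, take $L=4.5$ m and an offset of $1$ m, with $\bar\phi=\pi/4$, $\bar a=1$ m/s², and no speed limit. The Reeds–Shepp path covers $5.87$ m in $8.23$ s, while the two S-curves cover $6.03$ m in $6.94$ s.

## VI. Conclusion

In free space, with equal limits in both gears and unrestricted steering rate, the kinematic bicycle parks from rest in minimum time with at most two reversals. An optimal path can be found in a finite family with at most five pieces. This provides an exact reference for parking controllers on this model. Unequal forward and reverse limits, bounded steering rate, and the partition of initial poses among the words in (20) remain open here.
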